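# Sharp Limits for Multicalibration from Teacher Confidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration can be learned from positive examples tagged with confidence scores, but existing guarantees require the scores to be uniformly close to the true posterior. In practice the scores come from a teacher model, which can be made multicalibrated but not, in general, uniformly accurate. We determine how much of the teacher's multicalibration a student can inherit. If the teacher is $\eta$-multicalibrated on depth-$k$ decision trees over the subgroups, then the student's minimax multicalibration error, with arbitrarily many samples, is
$$
\Theta\left(\eta+\frac1k+\frac{1}{\sqrt{k\log\big(2+1/(\eta\sqrt k)\big)}}\right).
$$
We also obtain the sharp dependence on the teacher's uniform error and on the smallest confidence. The lower bound holds for every student, even with only two score bins. The upper bound holds for all bounded score tests. The same rate governs ordinary distillation from soft labels.

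## 1 Introduction

Multicalibration asks that a predictor be calibrated on every subgroup in a given family [1]. Futami and Ishida [2] showed that it can be audited and enforced under weak supervision. They rewrite each calibration residual in terms of observable data and pass the result to a boosting algorithm, WLMC. One of their three main settings is positive-confidence (Pconf) learning [3], in which the learner sees only positive examples, each tagged with its posterior $r(x)=P(Y=1\mid X=x)$.

Exact posteriors are rarely available. The real-data experiments of [2] use the scores $\hat r$ of a fitted teacher, and the authors note that their exact-confidence guarantee does not directly cover these runs. For inexact confidences they bound the bias by $\pi_+\|\hat r-r\|_\infty/\rho^2$, where $\pi_+$ is the class prior and $\rho$ is a lower bound on the confidences [2, Appendix D.3]. No amount of labeled data makes $\|\hat r-r\|_\infty$ small without assumptions on $r$.

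Multicalibration of the teacher, in contrast, can be enforced for every distribution. It is therefore natural to try to replace uniform accuracy by multicalibration. The obstacle is that the student sees the teacher only at sampled points. It must build its own predictor, and the teacher need not be calibrated on that predictor's level sets.

We determine how far this replacement can go. First, we prove a lower bound for all students and all sample sizes (Theorem 1). In particular, a teacher that is exactly multicalibrated on the target subgroups can leave every student with constant error. Second, we construct a student that matches the lower bound up to a universal constant (Theorem 2). To reach error $\varepsilon$ from an exactly calibrated teacher, calibration on intersections of $\Theta(1/\varepsilon)$ subgroups is necessary and sufficient, whereas the boosting analysis asks for order $1/\varepsilon^2$. Finally, we extend both bounds to soft labels on the whole population (Theorem 3).

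After discussing earlier work in Section 2 and fixing the model in Section 3, we state the bounds in Section 4 and describe the student in Section 5. The appendices contain the proofs.

## 2 Related work

We use the witness formulation of multicalibration of Gopalan et al. [4]. With clean labels and polynomially many subgroups, the sample complexity for all bounded score tests is $\widetilde\Theta(\varepsilon^{-3})$ [5], and deterministic predictors attain it [6]. Those results concern sampling error. The error studied here persists at every sample size.

The closest result is the uniform bias bound of [2]. Shinoda et al. [7] correct a parametric distortion of positive confidences for classification. Menon et al. [8] analyze distillation through the distance between the teacher and the posterior. Ushio et al. [9] show that calibrated soft labels do not suffice for estimating the Bayes error. The principle that a multicalibrated predictor can stand in for the labels on a class of tests is that of outcome indistinguishability [10]. We are not aware of earlier minimax bounds for transferring multicalibration from a teacher to a student.

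Several of our tools come from elsewhere. The lower bound uses the duality between polynomial approximation and bounded indistinguishability [11], applied to a variant of approximate counting [12]. Trade-offs between degree and weight of the form $\exp(d^2/k)$ appear in [13, 14, 15], and our Lemmas 6 and 8 are versions of this phenomenon. Lemma 2 is the classical Fejér–Korovkin construction, used in the manner of quantum amplitude estimation [16]. The outer loop of our student is the standard online-to-batch approach to multicalibration [17, 5]. Derandomizing with one seed per cell follows [6]. The new ingredients are the hard teacher family, a search procedure of total degree $O(1/\varepsilon)$, and a shallow partition that permits derandomization without labels.

## 3 Preliminaries

### 3.1 Multicalibration

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. Write $P_X$ for its marginal, $P_+$ for the law of $X$ given $Y=1$, $\pi_+=P(Y=1)$, and $r(x)=P(Y=1\mid X=x)$. The subgroup class $\mathcal C$ is a finite set of indicator functions that contains the constant $1$. For a predictor $f:\mathcal X\to[0,1]$ and a class $\mathcal W$ of score tests, define
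$$
R_{c,w}(f)=\mathbb E\big[c(X)w(f(X))(Y-f(X))\big],\qquad
\mathrm{MC}_{\mathcal C,\mathcal W}(f)=\sup_{c\in\mathcal C,\,w\in\mathcal W}|R_{c,w}(f)|.
$$
A randomized predictor also depends on an independent seed, and the expectation then includes the seed.

We use two classes of score tests. The class $\mathcal W_{\rm all}$ contains all measurable $w:[0,1]\to[-1,1]$. Its subclass $\mathcal W_2$ contains only the indicators of $[0,\frac12)$ and $[\frac12,1]$.

Let $\mathcal T_k$ be the set of functions computed by decision trees of depth at most $k$ that query members of $\mathcal C$ and have leaf values in $[-1,1]$.

### 3.2 Positive-confidence learning with a teacher

**Definition 1 (Admissible teacher).** Fix an integer $k\ge1$, numbers $\eta,e_r\ge0$, and $\rho\in(0,\frac12]$. A distribution $P$ and a teacher $\hat r:\mathcal X\to[0,1]$ form an *admissible pair* if

- **(A1)** $r(X)\ge\rho$ and $\hat r(X)\ge\rho$ almost surely;
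- **(A2)** $|\hat r(X)-r(X)|\le e_r$ almost surely;
- **(A3)** $\mathrm{MC}_{\mathcal T_k,\mathcal W_{\rm all}}(\hat r)\le\eta$.

Conditions (A1) and (A2) are those of [2]. Taking $e_r=1$ removes (A2), and taking $\eta=1$ removes (A3). For $\eta=0$, condition (A3) says that the teacher is exactly calibrated on every intersection of at most $k$ subgroups.

A *student* knows $\mathcal C$, $\pi_+$ and the four parameters. It receives $n$ independent pairs $(X_i,\hat r(X_i))$ with $X_i\sim P_+$ and outputs a predictor. Both the student and its output may be randomized. It has no other access to the teacher.

Inserting the teacher into the Pconf rewrite of [2] gives the observable residual
$$
\widetilde R_{c,w}(f)=\pi_+\,\mathbb E_{P_+}\!\left[c(X)w(f(X))\Big(1-\frac{f(X)}{\hat r(X)}\Big)\right].
$$

**Lemma 1 (Teacher bias).** *For $h:\mathcal X\to[-1,1]$, let $\operatorname{Bias}(h)=\mathbb E_{P_X}[h\,(r-\hat r)/\hat r]$. Then*
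$$
R_{c,w}(f)-\widetilde R_{c,w}(f)=\operatorname{Bias}(h)\qquad\text{for }h(x)=c(x)\,\mathbb E[f(x)w(f(x))].
$$
*For an admissible pair, $|\operatorname{Bias}(h)|\le e_r/\rho$. If $h\in B\cdot\operatorname{conv}(\mathcal T_k)$, then also $|\operatorname{Bias}(h)|\le B\eta/\rho$.*

*Proof.* The identity follows from $\pi_+\,dP_+=r\,dP_X$. The first bound follows from (A1) and (A2). The second is (A3) with the score test $v\mapsto\rho/\max\{v,\rho\}$. ∎

## 4 Minimax multicalibration error

For $t>0$, define
$$
L=\log\Big(2+\frac1{t\sqrt k}\Big),\qquad \Phi_k(t)=t+\frac1k+\frac1{\sqrt{kL}},
$$
and set $\Phi_k(0)=1/k$. From now on $t=\eta/\rho$. The minimax error is of order
$$
\varepsilon_*=\min\Big\{1,\ \frac{e_r}{\rho},\ \Phi_k\Big(\frac\eta\rho\Big)\Big\}.
$$

### 4.1 Positive confidences

**Theorem 1 (Lower bound).** *There is a universal constant $c_0>0$ with the following property. For all $k,\eta,e_r,\rho$, there are a countable space $\mathcal X$ and a class $\mathcal C$ of $O(k^2)$ subgroups such that, for every $n$ and every student, some admissible pair satisfies*
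$$
\mathbb E\,\mathrm{MC}_{\mathcal C,\mathcal W_2}(f)\ge c_0\,\varepsilon_* ,
$$
*where $f$ is the student's output.*

Appendix A proves the theorem. In the construction, the subgroup memberships are many independent noisy readings of one number $U$. The subgroup constraints force the student to recover the sign of $U$, even when $|U|$ is small. We then move negative examples across zero in a way that shallow trees can barely detect. This preserves the teacher's multicalibration and leaves the Pconf data unchanged, but it shifts the student's mean prediction.

**Theorem 2 (Upper bound).** *Let $\mathcal C$ be any subgroup class, and suppose $e_r>0$.*

1. *If $n\ge(\rho\varepsilon_*)^{-2}\big(\varepsilon_*^{-1}+\log|\mathcal C|\big)$, then some student returns a randomized predictor with*
$$
\mathbb E\,\mathrm{MC}_{\mathcal C,\mathcal W_{\rm all}}(f)\le C\varepsilon_*
$$
*for every admissible pair. The constant $C$ is universal.*

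2. *Fix $a\ge1$ and $\rho$, and suppose $\log|\mathcal C|\le k^a$. Then a student that returns a deterministic predictor attains the same bound, with $C$ depending only on $a$ and $\rho$. Its sample size is polynomial in $k$ and $1/\varepsilon_*$.*

For fixed $\rho$ and $e_r=1$, the two theorems give the following regimes.

| Teacher error | Minimax student error |
|---|---|
| $k^{-1/2}\le\eta\le1$ | $\Theta(\eta)$ |
| $\exp(-k)\le\eta\le1/k$ | $\Theta\big(1/\sqrt{k\log(2/\eta)}\big)$ |
| $\eta\le\exp(-k)$ | $\Theta(1/k)$ |

Thus a student inherits the teacher's error $\eta$, up to a constant, only when the teacher is audited to depth $\Omega(\eta^{-2})$.

The theorems also settle the setting of [2, Appendix D.3]. Under (A1) and (A2) alone, the optimal error is $\Theta(\min\{1,e_r/\rho\})$, which improves the bound $\pi_+e_r/\rho^2$ because $\pi_+\ge\rho$. This rate remains optimal even if the teacher is exactly calibrated on all intersections of at most $\rho/e_r$ subgroups.

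### 4.2 Posterior confidences

In the posterior-confidence model [2, Appendix B.3], the points $X_i$ are drawn from $P_X$. With a teacher, this is distillation from soft labels.

**Theorem 3 (Distillation).** *Suppose the student receives $(X_i,\hat r(X_i))$ with $X_i\sim P_X$, and drop (A1). Then Theorems 1 and 2 hold with $\rho$ replaced by $1$.*

The proof is in Appendix D.

## 5 Learning methods

### 5.1 WLMC with teacher confidences

Lemma 1 already gives a guarantee for WLMC. Take a finite $\mathcal W$, a constant initial predictor, and a tolerance with $\max\{8t,3/\sqrt k\}\le\varepsilon\le1$. The analysis in [2, Appendix E] needs only that the empirical residuals be $\varepsilon/4$-accurate for all predictors reachable in $T=\lceil4/\varepsilon^2\rceil$ updates. Each such predictor depends on at most $T\le k-1$ subgroups, so its bias is at most $t\le\varepsilon/8$. Their union bound makes the sampling error at most $\varepsilon/8$ for large $n$.

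Hence WLMC attains error $O(t+k^{-1/2})$ with high probability. In the absence of (A2), Theorem 1 shows that this is optimal when $t\ge k^{-1/2}$. For better teachers we use a different student.

### 5.2 An optimal student

By Lemma 1, the student need not be a shallow tree. It suffices that its output probabilities be signed combinations of shallow trees with moderate total weight. We build such a student from an estimator whose output probabilities are polynomials.

**Lemma 2 (Polynomial estimator).** *For every real $s\ge1$, there are finitely many points $z_j\in[-1,1]$ and polynomials $q_j$ of degree at most $s$ such that, for all $u\in[-1,1]$,*
$$
q_j(u)\ge0,\qquad\sum_jq_j(u)=1,\qquad\sum_jq_j(u)(z_j-u)^2\le\frac{16}{s^2}.
$$

An *$s$-estimate of $u$* is a random variable that equals $z_j$ with probability $q_j(u)$. Let $D\ge2$ be a power of two, and let $\mathcal V=\{0,1/D,\dots,1\}$.

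> **Algorithm 1: Search.** Input: $\ell:\mathcal V\to[-1,1]$. Every estimate uses fresh randomness.
>
> 1. Set $(v_-,v_+)=(0,1)$. For $j=1,2,\dots$, put $v_0=(v_-+v_+)/2$ and draw a $D2^{-j/4}$-estimate $z$ of $\ell(v_0)$. If $z>2^j/D$, set $v_-=v_0$. If $z<-2^j/D$, set $v_+=v_0$. Otherwise leave the loop.
> 2. For each $v\in\{v_-,v_0,v_+\}$, draw a $D$-estimate $\tilde\ell(v)$ of $\ell(v)$.
> 3. Choose a distribution $\nu$ on these three points that minimizes $\max_{y\in[0,1]}\sum_v\nu(v)\tilde\ell(v)(y-v)$, breaking ties by a fixed rule. Output $V\sim\nu$.

Since $|z|\le1$, the loop ends by round $\log_2D$, so all points lie in $\mathcal V$. The estimates become coarser as the interval shrinks, which keeps the total degree at $O(D)$.

**Lemma 3 (Search guarantee).** *For every $\ell$ and every $y\in[0,1]$, we have $\mathbb E[\ell(V)(y-V)]\le31/D$.*

Let $\mathcal A=\mathcal C\times\{\pm1\}^{\mathcal V}$. For a distribution $p$ on $\mathcal A$, let $f_p(x)$ be the output of Search on
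$$
\ell_{p,x}(v)=\mathbb E_{(c,w)\sim p}[c(x)w(v)].
$$

**Lemma 4 (Tree representation).** *For every $p$, every $\phi:\mathcal V\to[-1,1]$ and every integer $\kappa\ge2$,*
$$
\big(x\mapsto\mathbb E\,\phi(f_p(x))\big)\in\exp(36D/\kappa)\cdot\operatorname{conv}(\mathcal T_{9\kappa D}).
$$

The student runs exponential weights over $\mathcal A$. The indicator $\chi$ below equals $1$ except in the derandomization.

> **Algorithm 2: Student.** Input: the sample, $D$, and an indicator $\chi$.
>
> 1. Let $p_1$ be uniform on $\mathcal A$, and let $\lambda=\rho\sqrt{2\log|\mathcal A|/n}$.
> 2. For $i=1,\dots,n$, set $p_{i+1}\propto p_i\exp(\lambda g_i)$, where
> $$g_i(c,w)=\pi_+\chi(X_i)c(X_i)\;\mathbb E_{V\sim f_{p_i}(X_i)}\Big[w(V)\Big(1-\frac V{\hat r(X_i)}\Big)\Big].$$
> 3. Output the randomized predictor that draws $i$ uniformly from $\{1,\dots,n\}$ and predicts $f_{p_i}(x)$.

Appendix B proves Lemmas 2–4 and part 1 of Theorem 2. Appendix C proves part 2.

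## 6 Conclusion and limitations

We determined, up to universal constants, the multicalibration error that a student can attain from a teacher's confidences. Multicalibration of the teacher can replace uniform accuracy, but only if it extends to intersections of a number of subgroups that grows as the target error shrinks.

The results concern binary labels and indicator subgroups, and the constants are not optimized. The hard distributions have supports much larger than the sample. This is unavoidable, since otherwise the student could memorize the teacher. Our student builds a predictor from scratch and does not post-process a given one. Finally, we do not know whether deterministic predictors need the restriction on $|\mathcal C|$ in Theorem 2.

## References

[1] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

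[2] F. Futami, T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.

[3] T. Ishida, G. Niu, M. Sugiyama. Binary classification from positive-confidence data. NeurIPS, 2018.

[4] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT, 2022.

[5] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[6] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[7] K. Shinoda, H. Kaji, M. Sugiyama. Binary classification from positive data with skewed confidence. IJCAI, 2020.

[8] A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. ICML, 2021.

[9] R. Ushio, T. Ishida, M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. Preprint, 2025.

[10] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

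[11] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[12] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC, 1999.

[13] R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. COLT, 2012.

[14] A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

[15] X. Huang, E. Viola. Approximate degree, weight, and indistinguishability. ACM Transactions on Computation Theory, 2022.

[16] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemporary Mathematics 305, 2002.

[17] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.

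[18] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

## A Proof of the lower bound

The appendices use the following classical facts [18]. Norms of functions are supremum norms, taken over $[-1,1]$ for algebraic polynomials. Norms of measures are total variation norms.

- **Bernstein and Markov.** A polynomial $p$ of degree at most $d$ satisfies $|p'(u)|\le d\|p\|/\sqrt{1-u^2}$ and $\|p'\|\le d^2\|p\|$. A trigonometric polynomial $T$ of degree at most $d$ satisfies $\|T'\|\le d\|T\|$.
- **Favard.** A $2\pi$-periodic function $T\in C^m$ is within $\frac\pi2(d+1)^{-m}\|T^{(m)}\|$ of a trigonometric polynomial of degree at most $d$.
- **Duality.** Suppose a continuous function $\varphi$ on a compact set has distance at least $\delta$ from a finite-dimensional space of continuous functions. Then some finitely supported signed measure $\nu$ with $\|\nu\|\le1$ annihilates that space and has $\int\varphi\,d\nu\ge\delta$.

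### A.1 A perturbation that shallow trees cannot detect

**Lemma 5.** *Let $d\ge1$ be an integer and let $\gamma=1/(20d)$. There is a finitely supported signed measure $\psi$ on $J=\{u:\gamma\le|u|\le1\}$ that annihilates all polynomials of degree at most $d$ and satisfies*
$$
\|\psi\|=1,\qquad\psi(\{u>0\})\ge\frac1{16},\qquad\int|u|\,d|\psi|\le8\gamma .
$$

*Proof.* Suppose that a polynomial $p$ of degree at most $d$ is within $1/8$ of $\gamma/|u|$ on $J$. Bernstein's inequality gives $|p'(u)|\le2d\|p\|$ for $|u|\le2\gamma$. Hence $\|p\|\le9/8+2d\gamma\|p\|$, so $\|p\|\le5/4$. It follows that $|p(\gamma)-p(2\gamma)|\le1/8$. But the approximation forces $p(\gamma)-p(2\gamma)\ge1/4$, a contradiction.

By duality, there is a finitely supported $\nu$ on $J$ with $\|\nu\|\le1$ that annihilates these polynomials and has $\int(\gamma/|u|)\,d\nu\ge1/8$. After averaging $\nu$ with its reflection, we may assume that it is even.

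Set $d\psi_0=(\gamma/u)\,d\nu$. This measure is odd, so it annihilates constants. It annihilates $u^j$ for $1\le j\le d$ because $\nu$ annihilates $u^{j-1}$. Moreover, $\psi_0(\{u>0\})\ge1/16$, $1/8\le\|\psi_0\|\le1$, and $\int|u|\,d|\psi_0|\le\gamma$. Take $\psi=\psi_0/\|\psi_0\|$. ∎

**Lemma 6.** *Let $S_1,\dots,S_N$ be independent bits with mean $(1+u)/2$. Let $g$ be a decision tree of depth at most $k$ on these bits with values in $[-1,1]$, and put $G(u)=\mathbb E\,g(S)$. Then $|\int G\,d\psi|\le\delta$, where one may take*

1. *$\delta=1$ always;*
2. *$\delta=0$ if $d\ge k$;*
3. *$\delta=2\exp(-m)$ if $m\ge1$ is an integer and $d^2\ge21km$.*

*Proof.* We may assume that no path repeats a query. Then $G=\frac{1+u}2G_1+\frac{1-u}2G_0$, where $G_0$ and $G_1$ correspond to the two subtrees. Thus $G$ is a polynomial of degree at most $k$ with $\|G\|\le1$, which gives the first two claims.

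For complex $\theta$,
$$
\Big|\frac{1+\cos\theta}2\Big|+\Big|\frac{1-\cos\theta}2\Big|=\cosh(\operatorname{Im}\theta).
$$
By induction on the depth, $T(\theta)=G(\cos\theta)$ satisfies
$$
|T(\theta)|\le\cosh^k(\operatorname{Im}\theta)\le\exp\big(k(\operatorname{Im}\theta)^2/2\big).
$$
Cauchy's estimate on circles of radius $\sqrt{m/k}$ gives $\|T^{(m)}\|\le(ekm)^{m/2}$ on the real line. Apply Favard's inequality and take the even part of the approximant. This gives a polynomial of degree at most $d$ whose distance from $G$ is at most $\frac\pi2(ekm/d^2)^{m/2}\le2\exp(-m)$, where we used $e^3<21$. The measure $\psi$ annihilates this polynomial. ∎

### A.2 The hard family

Fix $d$, and let $\gamma,\psi,\delta$ be as in Lemmas 5 and 6. Put
$$
\mu=|\psi|,\qquad\alpha=\frac1{640},\qquad q=\frac{3\rho}2,\qquad N=(\alpha\gamma)^{-2}.
$$
Let $\beta$ satisfy
$$
0\le\beta\le\frac14,\qquad\beta\le\frac{e_r}{2\rho},\qquad\beta\delta\le t.\tag{1}
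$$
An instance is $X=(U,S,Z)\in\operatorname{supp}\psi\times\{0,1\}^N\times\mathbb N$. The subgroups are the constant $1$ and the bits $S_1,\dots,S_N$. Define $r_0(u)=1$ for $u>0$ and $r_0(u)=1/(2(1-\alpha))$ for $u<0$.

Let $M$ be a multiple of $640$, let $H\subset\{1,\dots,M\}$ have size $\alpha M$, and let $\sigma\in\{\pm1\}$. Under $P^{H,\sigma}$, the index $Z$ is uniform on $\{1,\dots,M\}$, and $(U,Y)$ is generated by one of two mechanisms.

- If $Z\notin H$, draw $U\sim\mu$ and then $Y\sim\operatorname{Bernoulli}(r_0(U))$. The teacher reports $\hat r=r_0(U)$.
- If $Z\in H$, draw $Y\sim\operatorname{Bernoulli}(q)$. Then draw $U\sim\mu$ if $Y=1$, and $U\sim\mu+\sigma\beta\psi$ if $Y=0$. The teacher reports $\hat r=q$.

Given $(U,Y,Z)$, the bits $S_i$ are independent with mean $(1+U)/2$.

These pairs are admissible. Outside $H$ we have $\hat r=r\ge1/2$. On $H$ we have $r=q/(1\pm(1-q)\beta)$, so
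$$
r\ge\frac q{1+\beta}\ge\rho,\qquad|r-q|\le\frac{q\beta}{1-\beta}\le2\rho\beta\le e_r .
$$
For $g\in\mathcal T_k$ and $w\in\mathcal W_{\rm all}$, only the second mechanism contributes to the teacher's residual, and
$$
\big|\mathbb E[g\,w(\hat r)(Y-\hat r)]\big|=\alpha q(1-q)\beta\,|w(q)|\,\Big|\int G\,d\psi\Big|\le\rho\beta\delta\le\eta .
$$

The prior $\pi_+$ is the same for all $(H,\sigma)$. For each $H$, the law of the Pconf data does not depend on $\sigma$.

### A.3 No predictor works for both signs

Define $\bar P^\sigma$ in the same way as $P^{H,\sigma}$, except that the second mechanism is selected by a coin of bias $\alpha$ that is independent of $Z$.

**Lemma 7.** *If a randomized predictor $f$ has $\mathrm{MC}_{\mathcal C,\mathcal W_2}(f)\le\varepsilon$ under both $\bar P^{+1}$ and $\bar P^{-1}$, then*
$$
\varepsilon\ge\varepsilon_0:=\alpha\min\{\gamma,\beta\}/512.
$$

*Proof.* We may assume $\varepsilon\le\alpha\gamma/8$. Residuals are linear in the distribution, so the hypothesis also holds under the average $\bar P^0$ of the two distributions. Unmarked expectations below are under $\bar P^0$.

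Under $\bar P^0$ we have $U\sim\mu$, and the posterior is $\bar r(U)=(1-\alpha)r_0(U)+\alpha q$. Put $s(u)=1$ for $u>0$ and $s(u)=1/2$ for $u<0$. Then $\bar r\ge1/2$ and $|\bar r-s|\le\alpha$.

*The predictor is close to $s$.* Let $f'=\max\{f,1/2\}$. The lower bin gives
$$
\mathbb E|f'-f|\le\mathbb E[\mathbf 1\{f<1/2\}(\bar r-f)]\le\varepsilon .
$$
Adding the two bins gives $|\mathbb E[c\,(Y-f)]|\le2\varepsilon$ for each subgroup $c$. The variable $\bar S=\frac2N\sum_iS_i-1$ satisfies $\mathbb E|\bar S-U|\le N^{-1/2}=\alpha\gamma$. Therefore $\mathbb E[U(\bar r-f)]\le6\varepsilon+\alpha\gamma$.

Since $f'\in[1/2,1]$, we have $U(s-f')=|U|\,|s-f'|$. Consequently,
$$
\gamma\,\mathbb E|s-f'|\le\mathbb E[U(\bar r-f)]+\alpha\,\mathbb E|U|+\mathbb E|f-f'|\le7\varepsilon+9\alpha\gamma ,
$$
and hence
$$
\mathbb E|s(U)-f|\le8\varepsilon/\gamma+9\alpha\le10\alpha=\frac1{64}.\tag{2}
$$

*Its mean depends on $\sigma$.* The function $F(u)=\mathbb E[f\mid U=u]$ is the same under all three distributions. Since $\psi$ has total mass zero, $\int s\,d\psi=\frac12\psi(\{u>0\})\ge1/32$. By (2), $\int F\,d\psi\ge1/64$.

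Under $\bar P^\sigma$, the law of $U$ is $\mu+\sigma\alpha(1-q)\beta\psi$, while the mean of $Y$ does not depend on $\sigma$. Using $q\le3/4$, we obtain
$$
4\varepsilon\ge\big|\mathbb E_{\bar P^{+1}}[Y-f]-\mathbb E_{\bar P^{-1}}[Y-f]\big|=2\alpha(1-q)\beta\int F\,d\psi\ge\frac{\alpha\beta}{128}.\qquad∎
$$

### A.4 Proof of Theorem 1

Assume $e_r>0$, since otherwise there is nothing to prove. Draw $H$ and $\sigma$ independently and uniformly. The student's output $f$ is independent of $\sigma$. By Lemma 7, its expected error under $\bar P^\sigma$ is at least $\varepsilon_0/2$.

*From $\bar P^\sigma$ to $P^{H,\sigma}$.* For a fixed witness $(c,w)$, the residuals of $f$ under these two distributions differ by
$$
\frac1M\sum_{z=1}^M(\mathbf 1\{z\in H\}-\alpha)\,\Delta_z .\tag{3}
$$
Here $\Delta_z\in[-2,2]$ is the difference between the residuals under the two mechanisms at $Z=z$. It is determined by $f$ and $\sigma$.

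Let $I$ be the set of indices that occur in the sample. Condition on the sample, on $H\cap I$, on $\sigma$, and on the student's training randomness. The likelihood of the sample depends on $H$ only through $H\cap I$. Hence $H\setminus I$ is a uniformly random subset, of known size, of the unsampled indices.

The indices in $I$ contribute at most $2n/M$ to (3). The remaining sum has conditional mean at most $2n/M$ in absolute value, because $\big||H\setminus I|-\alpha(M-|I|)\big|\le n$. Its conditional variance is at most $4/M$, by the variance formula for sampling without replacement. So the expected absolute value of (3) is at most $4n/M+2/\sqrt M$.

There are $2(N+1)$ witnesses. For large $M$, the expected error under $P^{H,\sigma}$ is therefore at least $\varepsilon_0/4$, and the same holds for some fixed $(H,\sigma)$.

*Choice of parameters.* We choose $d$ and $\beta_0$ according to the largest of the three terms of $\Phi_k(t)$.

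- If it is $t$, take $d=1$, $\delta=1$ and $\beta_0=t$.
- If it is $1/k$, take $d=k$, $\delta=0$ and $\beta_0=1$.
- If it is $1/\sqrt{kL}$, then $\log2\le L\le k$. Take $m=\lceil L\rceil$, $d=\lceil\sqrt{21km}\,\rceil\le16\sqrt{kL}$ and $\beta_0=1/(2\sqrt k)$. Lemma 6 gives $\delta\le2\exp(-L)\le2t\sqrt k$.

In each case $\beta_0\delta\le t$, and $\min\{\gamma,\beta_0\}$ is at least a universal constant times $\min\{1,\Phi_k(t)\}$. Set $\beta=\min\{\beta_0,1/4,e_r/(2\rho)\}$. Then (1) holds and $\varepsilon_0/4\ge c_0\varepsilon_*$. Finally, $d\le16k$ gives $|\mathcal C|=N+1=O(k^2)$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 2

Let $d=\lfloor s\rfloor$. Let $(a_0,\dots,a_d)$ be a unit top eigenvector of the adjacency matrix of the path on $d+1$ vertices, so that $\sum_ja_ja_{j+1}=\cos\frac\pi{d+2}$. The kernel $K(\theta)=|\sum_ja_je^{ij\theta}|^2$ is even and nonnegative and has degree $d$. Its mean is $1$, and the mean of $K(\theta)\cos\theta$ is $\cos\frac\pi{d+2}$.

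For $j=0,\dots,d+1$, put $\theta_j=2\pi j/(d+2)$ and $z_j=\cos\theta_j$, and define
$$
q_j(\cos\theta)=\frac{K(\theta-\theta_j)+K(\theta+\theta_j)}{2(d+2)} .
$$
The right side is an even trigonometric polynomial, so $q_j$ is a polynomial of degree at most $d$.

Averaging over $d+2$ equally spaced angles is exact for trigonometric polynomials of degree at most $d+1$. Hence $\sum_jq_j=1$. Since $(\cos\theta_j-\cos\theta)^2\le2-2\cos(\theta\pm\theta_j)$, the mean squared error is at most $2-2\cos\frac\pi{d+2}\le16/s^2$. ∎

### B.2 Proof of Lemma 3

Call a move *wrong* if it sets $v_-=v_0$ when $\ell(v_0)<0$, or sets $v_+=v_0$ when $\ell(v_0)>0$. Let $W$ be the sum of $|\ell(v_0)|$ over the wrong moves. Let $j_*$ be the last round, and let $\operatorname{val}$ be the minimax value in step 3 with $\ell$ in place of $\tilde\ell$. We claim that, for the final midpoint $v_0$,
$$
\operatorname{val}\le W+2^{-j_*}|\ell(v_0)| .\tag{4}
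$$

By symmetry, assume $\ell(v_0)\ge0$. If $\ell(v_+)\ge0$, put all mass on $v_+$. The payoff is at most $\ell(v_+)(1-v_+)$. This is zero unless $v_+$ was set by a wrong move, in which case it is at most $W$. If $\ell(v_+)<0$, mix $v_0$ and $v_+$ so that $\sum_v\nu(v)\ell(v)=0$. For every $y$, the payoff is then $\nu(v_0)\ell(v_0)(v_+-v_0)\le2^{-j_*}\ell(v_0)$. This proves (4).

In round $j$, the estimate has mean squared error at most $\varsigma_j^2=16\cdot2^{j/2}/D^2$, and the threshold is $\theta_j=2^j/D$. A wrong move at a point with $|\ell(v_0)|=b$ requires an error larger than $\theta_j+b$. By Chebyshev's inequality, its expected contribution to $W$ is at most $b\varsigma_j^2/(\theta_j+b)^2\le\varsigma_j^2/(4\theta_j)$. Thus
$$
\mathbb EW\le\frac4D\sum_{j\ge1}2^{-j/2}\le\frac{10}D .
$$
In the last round, $|\ell(v_0)|\le\theta_{j_*}+|z-\ell(v_0)|$. Bounding the last round's error term by the sum over all rounds gives
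$$
\mathbb E\big[2^{-j_*}|\ell(v_0)|\big]\le\frac1D+\sum_{j\ge1}2^{-j}\varsigma_j\le\frac7D .
$$
Finally, the distribution chosen in step 3 has true payoff at most $\operatorname{val}+2\max_v|\tilde\ell(v)-\ell(v)|$. The maximum is over three points, so its expectation is at most $\sqrt{48}/D\le7/D$. The total is $(10+7+14)/D=31/D$. ∎

### B.3 Proof of Lemma 4

We first bound the range of an unbiased estimator of a polynomial. The bound has no constant prefactor, which matters because we multiply about $\log_2D$ such bounds.

**Lemma 8.** *Let $d\ge1$ and $m\ge2d$. There is a linear map $p\mapsto b_p$, from polynomials of degree at most $d$ to functions on $[-1,1]^m$, with two properties. First, $|b_p|\le\exp(4d^2/m)\|p\|$. Second, $\mathbb E\,b_p(\xi_1,\dots,\xi_m)=p(u)$ whenever the $\xi_i\in[-1,1]$ are independent with mean $u$.*

*Proof.* Expand $p$ in the Bernstein basis:
$$
p(u)=\sum_{s=0}^mb_{m,s}(p)\binom ms\Big(\frac{1+u}2\Big)^s\Big(\frac{1-u}2\Big)^{m-s}.
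$$
Let $b_p$ be the multilinear function that equals $b_{m,s}(p)$ at each vertex of the cube with exactly $s$ coordinates equal to $1$. It has the required expectation. It remains to bound
$$
\Gamma_m=\sup\{|b_{m,s}(p)|:0\le s\le m,\ \deg p\le d,\ \|p\|\le1\}.
$$
This quantity is finite. The coefficients of $(\frac{1+u}2)^j$ are $\binom sj/\binom mj=(s/m)^j+O_d(1/m)$, so $\Gamma_m\to1$ as $m\to\infty$.

Let $\mathcal Lp=(1-u^2)p''$. With $T(\theta)=p(\cos\theta)$, we have $\mathcal Lp=T''+up'$. The Bernstein and Markov inequalities give $\|\mathcal Lp\|\le2d^2\|p\|$.

Differentiation and degree elevation in the Bernstein basis give
$$
b_{m,s}(\mathcal Lp)=s(m-s)\,(b_{m,s+1}-2b_{m,s}+b_{m,s-1}),\qquad
b_{m+1,s}=\frac{s\,b_{m,s-1}+(m+1-s)\,b_{m,s}}{m+1},
$$
where the omitted argument is $p$ and terms with a zero multiplier are dropped. Combining the two identities yields
$$
b_{m,s}(p)=\frac sm\,b_{m+1,s+1}(p)+\frac{m-s}m\,b_{m+1,s}(p)-\frac{b_{m,s}(\mathcal Lp)}{m(m+1)} .
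$$
(This recursion is familiar from the theory of the Goodman–Sharma operators.) Hence $\Gamma_m\le\Gamma_{m+1}+x_m\Gamma_m$, where $x_m=2d^2/(m(m+1))\le1/2$. It follows that $\Gamma_m\le\exp(2x_m)\Gamma_{m+1}$. Iterating, and using $\sum_{j\ge m}2x_j=4d^2/m$, completes the proof. ∎

We now prove Lemma 4. A *run* of Search lists the outcomes of its estimates and its output. The probability of a run is a product of factors $q_j(\ell_{p,x}(v))$, one for each estimate, and a final factor $\nu(V)$. For a fixed run, the queried points $v$ and the final factor do not depend on $x$. The degrees of all estimates that Search can draw sum to at most
$$
D\Big(3+\sum_{j\ge1}2^{-j/4}\Big)\le9D .
$$

For each round of step 1 and each estimate of step 2, draw a separate block of $\kappa d$ independent pairs $(c_i,w_i)\sim p$, where $d\ge1$ is the degree of that estimate. In the probability of each run, replace the factor $q_j(\ell_{p,x}(v))$ by $b_{q_j}\big((c_i(x)w_i(v))_i\big)$, evaluated on the corresponding block. The blocks are independent, so Lemma 8 shows that the resulting signed weight has the correct expectation.

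Every combination $\sum_j\pm q_j$ has norm at most $1$. By the linearity in Lemma 8, $\sum_j|b_{q_j}|\le\exp(4d/\kappa)$ pointwise. Summing over runs, from the last estimate to the first, shows that their total absolute weight is at most $\exp(36D/\kappa)$.

For fixed blocks, the weighted sum of $\phi(V)$ over runs is therefore bounded by $\exp(36D/\kappa)$. It depends on at most $9\kappa D$ subgroups, so it lies in $\exp(36D/\kappa)\,\mathcal T_{9\kappa D}$. Averaging over the blocks proves the lemma. ∎

### B.4 Proof of Theorem 2, part 1

The error never exceeds $1$, so assume $\varepsilon_*\le1/200$. Let $D\ge2$ be the largest power of two with $D\le1/(100\varepsilon_*)$. For use in Appendix C, we allow any indicator $\chi\in\mathcal T_{\lfloor k/2\rfloor}$ that is independent of the sample. We show that the output of Algorithm 2 satisfies
$$
\mathbb E\max_{(c,w)\in\mathcal A}R_{\chi c,w}(f)\le C\varepsilon_* .\tag{5}
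$$
Since $f$ takes values in $\mathcal V$, the maximum equals $\mathrm{MC}_{\mathcal C,\mathcal W_{\rm all}}(f)$ when $\chi=1$.

*The observable residuals.* Lemma 1 gives
$$
|\operatorname{Bias}(g)|\le\min\{e_r/\rho,t\}\le\varepsilon_*\qquad\text{for all }g\in\mathcal T_k.\tag{6}
$$
In particular, $\pi_+\mathbb E_{P_+}[1/\hat r]=1+\operatorname{Bias}(1)\le2$. Lemma 3 with $y=\hat r(X_i)$ gives
$$
\langle p_i,g_i\rangle=\frac{\pi_+\chi(X_i)}{\hat r(X_i)}\,\mathbb E_V\big[\ell_{p_i,X_i}(V)(\hat r(X_i)-V)\big]\le\frac{31\,\pi_+}{D\,\hat r(X_i)} .
$$
Hence $\mathbb E\langle p_i,g_i\rangle\le62/D$.

We have $|g_i|\le1/\rho$, so exponential weights has average regret at most $\rho^{-1}\sqrt{2\log|\mathcal A|/n}$. Given the past, $g_i(c,w)$ has mean $\widetilde R_{\chi c,w}(f_{p_i})$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, replacing the gains by these means changes the expected maximum of their averages by at most the same amount. Therefore
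$$
\mathbb E\max_{\mathcal A}\widetilde R_{\chi c,w}(f)\le\frac{62}D+\frac3\rho\sqrt{\frac{\log|\mathcal A|}n}\le C\varepsilon_* ,
$$
because $1/D\le200\varepsilon_*$ and $\log|\mathcal A|\le\log|\mathcal C|+1/\varepsilon_*$.

*The bias.* If $\varepsilon_*=e_r/\rho$, Lemma 1 completes the proof. Otherwise $\varepsilon_*=\Phi_k(t)$, so $D\le k/100$. Put $\kappa=\lfloor k/(20D)\rfloor$. Then $\kappa\ge5$ and $\kappa\ge k/(24D)$, and also $k/2+1+9\kappa D\le k$. By Lemma 4,
$$
\big(x\mapsto\chi(x)c(x)\,\mathbb E[f(x)w(f(x))]\big)\in B\cdot\operatorname{conv}(\mathcal T_k),\qquad B=\exp(864D^2/k).
$$
By Lemma 1, the bias is at most $Bt$, which vanishes if $t=0$. If $t>0$, then $D\le\sqrt{kL}/100$, so $B\le\exp(L/2)$ and
$$
Bt\le\Big(2t+\frac1{\sqrt k}\Big)\exp(-L/2)\le2t+\frac1{\sqrt{kL}}\le2\varepsilon_* .
$$
This proves (5). ∎

## C Deterministic predictors

Fixing a seed is harmless on a cell of small mass, and a constant prediction suffices on a cell where every subgroup is nearly constant. The next lemma finds a shallow tree whose leaves are of these two kinds. For a probability measure $\mu$ and a set $A$, define the impurity
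$$
\iota(A)=\max_{c\in\mathcal C}\min\big\{\mu(A\cap\{c=0\}),\ \mu(A\cap\{c=1\})\big\}.
$$
Put $\tau=k^{-a-3}$. Call $A$ *heavy* if $\mu(A)>\tau$, and *light* otherwise.

**Lemma 9.** *If $k$ is sufficiently large in terms of $a$, there is a decision tree of depth at most $k/2$ whose heavy leaves have total impurity at most $(2a+7)/\lfloor k/4\rfloor$.*

*Proof.* Grow a possibly infinite tree by splitting every heavy node with a subgroup that attains its impurity. Call a heavy node $A$ *lopsided* if $\iota(A)\le\mu(A)/\sqrt k$.

Any other split multiplies the mass by at most $1-k^{-1/2}$. A path therefore contains at most $1+\sqrt k\log(1/\tau)\le k/4$ such splits. A step into the smaller child of a lopsided node multiplies the mass by at most $k^{-1/2}$, so a path contains at most $2a+7$ such steps.

Let $I_j$ be the total impurity of the nodes that are the $j$th lopsided node on their path. This is the probability that a $\mu$-random point enters the smaller child at its $j$th lopsided node. Hence $\sum_jI_j\le2a+7$, and some $j\le k/4$ has $I_j\le(2a+7)/\lfloor k/4\rfloor$. Turn the nodes counted by this $I_j$ into leaves. The resulting tree has depth at most $k/2$, and these nodes are its only heavy leaves. ∎

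**Proof of Theorem 2, part 2.** Again assume $\varepsilon_*\le1/200$. If $\varepsilon_*<1/k$, then $\varepsilon_*=e_r/\rho$. In that case replace $(k,\eta)$ by $(\lceil1/\varepsilon_*\rceil,1)$, which preserves admissibility and $\varepsilon_*$. We may thus assume $1/k\le\varepsilon_*$. By enlarging $C$, we may also assume that $k$ is large enough for Lemma 9.

Let $\mu$ be the empirical measure of a first sample. A *cell* is an intersection of at most $k$ subgroups or complements of subgroups. There are at most $(2|\mathcal C|)^k$ cells. Let $\xi$ be the largest difference between the $\mu$-mean and the $P_+$-mean of $\mathbf 1_A$ or $\mathbf 1_A/\hat r$, over all cells $A$. By the maximal inequality, $O(\rho^{-2}k^{3a+9})$ samples give $\mathbb E\xi\le\tau/k$.

Build the tree of Lemma 9. We bound the contributions of its heavy and light leaves separately, using that (A1) implies $P_X\le P_+/\rho$.

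*Heavy leaves.* There are at most $1/\tau$ of these. On a heavy leaf $A$, predict
$$
f_A=\mu(A)\Big/\int_A\hat r^{-1}\,d\mu\ \in[0,1].
$$
The observable residual on $A$ is then at most $2\xi$ in absolute value.

Given a witness $(c,w)$, replace $c$ on each heavy leaf by its $\mu$-majority value $c_A$. This changes the true residual by at most $\rho^{-1}\big(\sum_A\iota(A)+\xi/\tau\big)$. After the replacement, the observable residual is at most $2\xi/\tau$. The bias is that of $\sum_Ac_Af_Aw(f_A)\mathbf 1_A\in\mathcal T_k$, which is at most $\varepsilon_*$ by (6). These bounds are uniform in $(c,w)$, so the heavy leaves contribute $O_{a,\rho}(\varepsilon_*)$ in expectation.

*Light leaves.* Let $\chi$ be the indicator of their union, and run Algorithm 2 on a second sample. Draw one independent seed for each light leaf, and fix the randomized predictor on that leaf with that seed.

Condition on both samples. For each witness in $\mathcal A$, the resulting residual is a sum of independent terms, one for each light leaf $A$, bounded in absolute value by $P_X(A)$. Its mean is the residual in (5). Moreover,
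$$
\sum_{A\text{ light}}P_X(A)^2\le\max_{A\text{ light}}P_X(A)\le(\tau+\xi)/\rho,\qquad\log|\mathcal A|\le2k^a .
$$
By the maximal inequality and Jensen's inequality, fixing the seeds adds at most $\sqrt{8k^a\tau/\rho}=O_\rho(1/k)$ to (5). Adding the heavy and light contributions proves the claim. ∎

## D Proof of Theorem 3

*Upper bound.* The observable residual is now $\widetilde R_{c,w}(f)=\mathbb E_{P_X}[c\,w(f)(\hat r-f)]$. Lemma 1 holds with $\operatorname{Bias}(h)=\mathbb E_{P_X}[h(r-\hat r)]$, $h(x)=c(x)\,\mathbb E\,w(f(x))$ and $\rho=1$. In Algorithm 2, use
$$
g_i(c,w)=\chi(X_i)c(X_i)\,\mathbb E_V\big[w(V)(\hat r(X_i)-V)\big]\in[-1,1].
$$
Lemma 3 gives $\langle p_i,g_i\rangle\le31/D$, and the rest of Appendix B.4 is unchanged.

In Appendix C, replace $P_+$ by $P_X$ and $\mathbf 1_A/\hat r$ by $\hat r\mathbf 1_A$. Predict $f_A=\int_A\hat r\,d\mu/\mu(A)$ on heavy leaves. The observable residual on each heavy leaf is again at most $2\xi$, and the same bounds follow.

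*Lower bound.* Use the family of Appendix A.2 with $\rho=1$ in (1) and with new mechanisms. Let $s(u)=\mathbf 1\{u>0\}$, and draw $U\sim\mu$ in both cases.

- If $Z\notin H$, set $Y=\hat r=s(U)$.
- If $Z\in H$, set $\hat r=1/2$ and draw $Y$ with mean $1/2+\sigma\beta\operatorname{sign}\psi(\{U\})$.

Then $|\hat r-r|\le\beta\le e_r$, and every residual in (A3) is at most $\alpha\beta\delta\le\eta$ in absolute value. The prior is the same for all $(H,\sigma)$, and the law of the data does not depend on $\sigma$.

It remains to check Lemma 7. As before, assume $\varepsilon\le\alpha\gamma/8$. Under $\bar P^0$ we have $|\bar r-s|\le\alpha$, and $U(s-f)=|U|\,|s-f|$ holds without clipping $f$. The derivation of (2) therefore gives $\mathbb E|s-f|\le1/64$. Hence
$$
\mathbb E\big|s-\mathbf 1\{f\ge1/2\}\big|\le\frac1{32}.
$$
For $F(u)=\Pr(f\ge1/2\mid U=u)$, this yields $\int F\,d\psi\ge1/16-1/32=1/32$.

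For $c=1$ and the upper bin, the residuals under $\bar P^{+1}$ and $\bar P^{-1}$ differ by $2\alpha\beta\int F\,d\psi$. Thus $\varepsilon\ge\alpha\beta/32\ge\varepsilon_0$. Appendix A.4 now applies without change. ∎
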